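# Greedy Search for Decomposable Models Needs Every Chordal Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

When the data-generating distribution is faithful to an undirected graph, greedy hill-climbing over chordal graphs has only inclusion-optimal local optima in the large-sample limit. This paper asks whether the guarantee survives if the search, which adds or removes one line at a time, is confined to a subclass of the chordal graphs. We prove that it fails in every proper subclass that contains the empty graphs and is closed under taking induced subgraphs: some local optimum then encodes a false independence. More generally, a search space that contains the empty graph and has no such optimum must contain any prescribed chordal graph as an induced subgraph of one of its members, once there are enough variables. For strongly chordal graphs, which underlie vine models, the failure already occurs with a Markov chain on eleven variables.

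## 1 INTRODUCTION

A decomposable model is a graphical probabilistic model whose structure is a chordal graph. Its score can be updated locally when one line is added or removed, and many stepwise and Monte Carlo learning procedures rely on these two moves (see [6, 10]).

Several applications call for a special kind of chordal graph. Inference is cheap when the cliques are small. Chordal graphs with no induced path on four vertices carry especially tractable Wishart families [13]. Strongly chordal graphs describe the independence patterns obtained by keeping a lower part of a regular vine [16, 17], and vines have been used to learn chordal structures from non-Gaussian data [12]. The simplest way to learn a structure of a prescribed kind is to run the usual search and reject the moves that leave the class.

For Bayesian networks, the local optima of suitable greedy searches are inclusion-optimal in the large-sample limit [4, 5]. Auvray and Wehenkel [1] obtained the corresponding result for single-line moves over all chordal graphs, assuming that the data-generating distribution is faithful to an undirected graph.

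One ingredient of their result is *sandwich monotonicity*: two nested chordal graphs are linked by single-line additions within the class [15]. Bakonyi and Bono [2] asked whether strongly chordal graphs share this property, and Heggernes, Mancini, Papadopoulos and Sritharan [11] proved that they do. It is therefore plausible that the learning guarantee also extends to well-behaved subclasses. To our knowledge, this question has not been studied.

In this paper, we prove a converse to the result of [1]. Among the hereditary classes of chordal graphs that contain the empty graphs, only the full class has the guarantee. This remains true if we give up minimality and only ask that local optima encode no false independence. The proof varies the data-generating distribution so as to force a successful search to build an arbitrary chordal graph.

Section 2 recalls the necessary facts on chordal graphs and scoring criteria. Section 3 proves the characterization and extends it to search spaces that are not hereditary. Section 4 gives an explicit example for strongly chordal graphs. The supporting lemmas are in the appendix.

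## 2 BACKGROUND

All graphs are finite and undirected, and their edges are called lines. A graph is *empty* if it has no line. For graphs on the same vertices, $H\subseteq G$ means that every line of $H$ is in $G$. We write $G\setminus S$ for the graph obtained by deleting the vertices in $S$, and $ne_G(Z)$ for the set of vertices outside $Z$ with a neighbor in $Z$. We also let
$$S_G(a,b)=ne_G(a)\cap ne_G(b).$$

A graph is chordal if it has no chordless cycle of length at least four. We use the following standard properties of a chordal graph $G$.

- **(F1)** Adding a line $a-b$ preserves chordality if, and only if, $S_G(a,b)$ separates $a$ from $b$ in $G$. Removing a line preserves chordality if, and only if, the line lies in exactly one maximal clique (see [6, 10]).
- **(F2)** Two non-adjacent vertices cannot be linked by two paths whose interiors are disjoint and have no line between them. Shortening both paths would give a chordless cycle.
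- **(F3)** There are subtrees $\sigma_v$ of some tree, one for each vertex $v$, such that distinct vertices $u,v$ are adjacent exactly when $\sigma_u$ and $\sigma_v$ meet [9].
- **(F4)** Every minimal separator of two vertices is complete [7]. If $C$ is a connected set and $Q\subseteq ne_G(C)$ is complete, some vertex of $C$ is adjacent to all of $Q$. The latter follows from (F3) and the Helly property of subtrees.
- **(F5)** If $G'\subsetneq G$ is chordal, some line of $G$ that is not in $G'$ can be removed while preserving chordality [15].

Let $I(G)$ be the set of independence relations given by separation in $G$. We assume that the dependency model of the data-generating distribution is $I(H)$ for some graph $H$, called the *target*. The target need not be chordal. We have $I(G)\subseteq I(H)$ exactly when $H\subseteq G$, and the inclusion-optimal chordal graphs are the minimal chordal graphs containing $H$.

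A *move* adds or removes one line $a-b$ of a chordal graph $G$ while preserving chordality. Its *separator* is $S=S_G(a,b)$. The move is *improving* for $H$ if

1. it is an addition and $S$ does not separate $a$ from $b$ in $H$, or
2. it is a removal and $S$ separates $a$ from $b$ in $H$.

A scoring criterion is *locally consistent* for $H$ if every improving move strictly increases it. Every other move is the reverse of an improving one, and so decreases it. Consistent decomposable criteria, such as BDe, are locally consistent in the large-sample limit [1, Proposition 1].

A *run* is a sequence of improving moves for a fixed target. Runs cannot cycle, because every target has a locally consistent criterion. Indeed, take a regular Gaussian distribution with dependency model $I(H)$ [14]. Score $G$ by minus the entropy of the projection of this distribution on $G$, with a penalty $\varepsilon>0$ per line. An addition changes this score by the conditional mutual information of $a$ and $b$ given $S$, minus $\varepsilon$. The score is thus locally consistent for small $\varepsilon$.

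Two properties of improving moves will be used repeatedly.

- **(M1)** A line of $H$ is never removed.
- **(M2)** If $a-b$ is added to $G$ with separator $S$, there is a path from $a$ to $b$ in $H\setminus S$. By (F1), this path uses a line of $H$ whose ends lie in different components of $G\setminus S$.

A *search space* $\mathcal C$ is a family of chordal graphs, possibly on different vertex sets. It is *hereditary* if it is closed under isomorphisms and induced subgraphs. A graph $G\in\mathcal C$ is a *trap* for a target $H$ on the same vertices if $H\not\subseteq G$ and no improving move leads from $G$ to a member of $\mathcal C$. A trap therefore encodes a false independence and is a strict local optimum in $\mathcal C$ of every locally consistent criterion. The space is *trap-free* if it has no trap for any target.

## 3 TRAP-FREE SEARCH SPACES

We first restate the absence of traps in terms of runs and show that it passes to induced subgraphs. We then determine the hereditary trap-free spaces that contain the empty graphs, and deduce a statement about arbitrary spaces.

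**Proposition 1.** *A space $\mathcal C$ is trap-free if, and only if, for every $G\in\mathcal C$ and every target $H$ on its vertices, some run within $\mathcal C$ leads from $G$ to a graph containing $H$. If $\mathcal C$ is trap-free, so is the smallest hereditary space containing it.*

PROOF. A run within $\mathcal C$ that cannot be extended ends at a trap or at a graph containing $H$. Conversely, no run within $\mathcal C$ leaves a trap. This proves the first assertion.

For the second, let $G\in\mathcal C$, let $U$ be a set of its vertices, and let $H$ be a target on $U$. Extend $H$ to a target $H^+$ in which the other vertices of $G$ are isolated. Take a run within $\mathcal C$ from $G$ to a graph containing $H^+$, and restrict all its graphs to $U$.

A move on a line with an end outside $U$ leaves the restriction unchanged. A move on a line $a-b$ inside $U$, with separator $S$, becomes a move with separator $S\cap U$. It is still improving, since $S$ separates $a$ from $b$ in $H^+$ exactly when $S\cap U$ does so in $H$. We obtain a run from the subgraph induced by $U$ to a graph containing $H$. ∎

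### 3.1 Hereditary search spaces

The following proposition is our main result.

**Proposition 2.** *A hereditary search space that contains all empty graphs is trap-free if, and only if, it is the class of all chordal graphs.*

The proof uses two constructions. For a tree $T$, let $T^{(m)}$ be the graph obtained by replacing each node with a complete set of $m$ vertices, called its *cell*, and by completely joining the cells of adjacent nodes. We call a tree *cubic* if all its nodes have degree one or three.

Next, let $Y$ and $Z$ be disjoint sets of vertices of a graph $G\in\mathcal C$. We say that $Z$ can be *merged over* $Y$ if $\mathcal C$ contains a graph obtained from $G\setminus Z$ by adding a single vertex $w$ with
$$Y\subseteq ne(w)\subseteq ne_G(Z). \tag{1}$$

The appendix proves two properties of every hereditary trap-free space $\mathcal C$ that contains the empty graphs.

- For every cubic tree $T$ and all $L,m\ge1$, there is a subdivision $T'$ of $T$, with each edge replaced by a path of length at least $L$, such that $T'^{(m)}\in\mathcal C$ (Lemma 7).
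- If $Y$ consists of $k\ge2$ pairwise non-adjacent vertices, and $Z$ contains $k!/2$ disjoint connected sets that each have all of $Y$ among their neighbors, then $Z$ can be merged over $Y$ (Lemma 9).

PROOF OF PROPOSITION 2. The class of all chordal graphs is trap-free by [1] (see Proposition 5 in the appendix). Conversely, let $\mathcal C$ be hereditary and trap-free, and suppose that it contains the empty graphs. Let $F$ be any chordal graph. We show that $F\in\mathcal C$.

Represent $F$ by subtrees $\sigma_v$ of a tree $T$ as in (F3). Replace each node of degree $d$ by a path on $\max(d,2)$ nodes, attaching its edges to distinct nodes of this path. A subtree that contained the node receives the whole path. Then attach a new leaf to each node of degree two. The tree $T$ is now cubic, each $\sigma_v$ has $k_v\ge2$ nodes, and two subtrees that meet share at least two nodes.

Let $m=1+\sum_v k_v!/2$. Lemma 7 with $L=2$ gives a subdivision $T'$ of $T$ such that $T'^{(m)}\in\mathcal C$. Partition this graph into $m$ copies of $T'$, each with one vertex in every cell.

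In the first copy, let $y_t$ be the vertex corresponding to the node $t$ of $T$. These vertices are pairwise non-adjacent. Put $Y_v=\{y_t:t\in\sigma_v\}$. Distribute the other copies so that each vertex $v$ of $F$ receives $k_v!/2$ of them. Let $Z_v$ be the union of the subdivided subtrees $\sigma_v$ in the copies given to $v$.

The sets $Z_v$ are disjoint and contain no $y_t$. Merging one of them does not alter the graph outside it. By Lemma 9, we can therefore merge each $Z_v$ over $Y_v$ in turn, obtaining vertices $w_v$ in a member of $\mathcal C$.

If $\sigma_u$ and $\sigma_v$ are disjoint, there is initially no line between $Z_u$ and $Z_v$, because every edge of $T$ was subdivided. By (1), merging creates no such line, so $w_u$ and $w_v$ are not adjacent.

If $\sigma_u$ and $\sigma_v$ meet, they share two nodes $s,t$. Then $w_u$ and $w_v$ are both adjacent to the non-adjacent vertices $y_s$ and $y_t$. By chordality, they are adjacent.

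The vertices $w_v$ thus induce $F$, and $F\in\mathcal C$ by heredity. ∎

In particular, there are traps among the interval graphs, the split graphs, the strongly chordal graphs, and the chordal graphs whose induced paths have bounded length. All these classes contain the complete graphs, so a structure with no false independence is always available.

### 3.2 Extension to other search spaces

A search space may depend on the labels of the variables, or be defined for only one number of variables. Such a space still cannot exclude any fixed pattern.

**Proposition 3.** *For every chordal graph $F$ there is an integer $n_F$ with the following property. If a trap-free space has a member with $n_F$ pairwise non-adjacent vertices, then it has a member with an induced subgraph isomorphic to $F$. This applies in particular to any trap-free space containing an empty graph on at least $n_F$ variables.*

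PROOF. Otherwise, for every $n$ there is a trap-free space $\mathcal C_n$ that has a member with $n$ pairwise non-adjacent vertices and no member with an induced copy of $F$. The union of these spaces is trap-free. By Proposition 1, so is its hereditary closure. This closure contains all empty graphs but not $F$, contradicting Proposition 2. ∎

Three remarks delimit these results. First, some hypothesis like the presence of empty graphs is needed, since the complete graphs alone form a hereditary trap-free space.

Second, the results concern single-line moves. Consider the disjoint unions of complete graphs, with a move that completely joins two components. If a line of $H$ is missing, joining the components of its ends improves the score of Section 2 for small $\varepsilon$.

Third, like the result of [1], they concern all local optima, and so allow any starting graph. A specially scheduled run from the empty graph can succeed in a small class. Choose a vertex $r$ in each component of $H$, join it to the rest of that component, and recurse on the components that remain after deleting $r$. Every move is improving, no graph on the way has an induced path on four vertices, and the final graph contains $H$.

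## 4 A TRAP FOR VINE STRUCTURES

The general construction uses very large graphs. For strongly chordal graphs there is a small trap with a very simple target.

A *sun* consists of a complete set $u_1,\dots,u_k$, with $k\ge3$, and pairwise non-adjacent vertices $v_1,\dots,v_k$, where $v_i$ is adjacent exactly to $u_i$ and $u_{i+1}$, with indices modulo $k$. A chordal graph is strongly chordal if it has no induced sun [8].

**Proposition 4.** *Let $H$ be the path $1-2-\dots-11$, and let $G$ have the maximal cliques*
$$\{1,3,6,8,11\},\quad\{1,2,3\},\quad\{3,5,8\},$$
$$\{1,4,6,9,11\},\quad\{9,10,11\},\quad\{4,7,9\}.$$
*Then $G$ is a trap for $H$ among the strongly chordal graphs. Moreover, some run from the empty graph reaches $G$ through strongly chordal graphs.*

PROOF. Call a vertex simple if the closed neighborhoods of its neighbors are nested. Such a vertex lies in no induced sun and on no chordless cycle of length at least four. The vertices $5,2,7,10$ can be deleted from $G$ in this order, each being simple at its turn. What remains is the union of two cliques, which is chordal and has no sun. Hence $G$ is strongly chordal. It lacks the line $3-4$ of $H$.

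A set separates two vertices in $H$ exactly when one of its elements lies between them. Both graphs are invariant under $i\mapsto12-i$. Up to this symmetry, the additions that preserve chordality join

- $2$ to one of $6,8,11$, with separator $\{1,3\}$;
- $5$ to one of $1,6,11$, with separator $\{3,8\}$;
- one of $3,8$ to one of $4,9$, with separator $\{1,6,11\}$.

Up to symmetry, the removable lines are $1-2$, $2-3$, $3-5$, $5-8$, $3-6$, $6-8$, $8-11$, $1-8$ and $3-11$. This leaves four improving moves up to symmetry, and each creates an induced sun:

| Move | Complete set of the sun | Other vertices of the sun |
|---|---|---|
| add $5-6$ | $1,3,6$ | $2,5,4$ |
| add $3-4$ | $4,9,11$ | $7,10,3$ |
| remove $1-8$ | $1,3,6$ | $2,8,4$ |
| remove $3-11$ | $1,3,8$ | $2,5,11$ |

Thus $G$ is a trap.

To reach it, process the vertices in the order $1,11,6,3,8,9,4,2,5,10,7$. The earlier neighbors in $G$ of each vertex $v$ form a complete set. Join $v$ to these neighbors $u$ in order of decreasing $|u-v|$. The separator of each addition consists of the neighbors already joined. None of them lies between $u$ and $v$, so the move is improving.

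After deleting some vertices of degree at most one, each intermediate graph is either covered by two complete sets or is an induced subgraph of $G$. It therefore has no sun. ∎

The run in this proof improves the score at every step, but it does not always choose the move of largest gain.

## 5 CONCLUSION

We showed that the guarantee of Auvray and Wehenkel characterizes the chordal graphs among their hereditary subclasses containing the empty graphs. Forbidding even one chordal pattern creates local optima that encode false independences and persist in the large-sample limit. Sandwich monotonicity does not prevent this. A learner that wants a restricted structure, together with a guarantee from every starting graph, must either leave the class during the search or use larger moves.

Two questions remain open. The first is whether Proposition 2 holds for moves that change a bounded number of lines. The second is whether it holds when only chordal targets are allowed. In our proof of necessity, Lemma 8 is the only step that uses non-chordal targets.

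## References

[1] V. Auvray and L. Wehenkel. Learning inclusion-optimal chordal graphs. *UAI*, 2008. arXiv:1206.3236.

[2] M. Bakonyi and A. Bono. Several results on chordal bipartite graphs. *Czechoslovak Mathematical Journal*, 1997.

[3] V. Bouchitté and I. Todinca. Treewidth and minimum fill-in: grouping the minimal separators. *SIAM Journal on Computing*, 31, 2001.

[4] R. Castelo and T. Kočka. On inclusion-driven learning of Bayesian networks. *Journal of Machine Learning Research*, 4, 2003.

[5] D. M. Chickering and C. Meek. Finding optimal Bayesian networks. *UAI*, 2002.

[6] A. Deshpande, M. Garofalakis and M. I. Jordan. Efficient stepwise selection in decomposable models. *UAI*, 2001.

[7] G. A. Dirac. On rigid circuit graphs. *Abhandlungen aus dem Mathematischen Seminar der Universität Hamburg*, 25, 1961.

[8] M. Farber. Characterizations of strongly chordal graphs. *Discrete Mathematics*, 43, 1983.

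[9] F. Gavril. The intersection graphs of subtrees in trees are exactly the chordal graphs. *Journal of Combinatorial Theory B*, 16, 1974.

[10] P. Giudici and P. J. Green. Decomposable graphical Gaussian model determination. *Biometrika*, 86, 1999.

[11] P. Heggernes, F. Mancini, C. Papadopoulos and R. Sritharan. Strongly chordal and chordal bipartite graphs are sandwich monotone. *Journal of Combinatorial Optimization*, 22, 2011.

[12] I. Hobæk Haff, K. Aas, A. Frigessi and V. Lacal. Structure learning in Bayesian networks using regular vines. *Computational Statistics & Data Analysis*, 101, 2016.

[13] G. Letac and H. Massam. Wishart distributions for decomposable graphs. *Annals of Statistics*, 35, 2007.

[14] R. Lněnička and F. Matúš. On Gaussian conditional independence structures. *Kybernetika*, 43, 2007.

[15] D. J. Rose, R. E. Tarjan and G. S. Lueker. Algorithmic aspects of vertex elimination on graphs. *SIAM Journal on Computing*, 5, 1976.

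[16] H. M. Tran, T. N. Tran and S. Tsujie. Vines and MAT-labeled graphs. arXiv:2311.17793.

[17] K. Zhu and D. Kurowicka. Regular vines with strongly chordal pattern of (conditional) independence. *Computational Statistics & Data Analysis*, 172, 2022.

## APPENDIX

**Proposition 5 (from [1]).** *A chordal graph $G$ with no improving move for $H$ is a minimal chordal graph containing $H$.*

We include a proof because the argument in [1] misses a case. When $H\not\subseteq G$, that argument produces either an improving addition or the removal of a line with marginally independent ends. Neither exists if $G$ is a path $a-b-c-d$ plus a vertex $z$ adjacent to all four vertices, and $H$ consists of the lines at $z$ and the line $a-d$. The proof below is an induction over blocks, a standard device in the study of minimal triangulations [3].

PROOF. Call $(S,C)$ a block if $S$ is complete in $G$ and $C$ is a component of $G\setminus S$ with $ne_G(C)=S$. We show by induction on $|C|$ that $C$ lies in a component $D$ of $H\setminus S$ with $ne_H(D)=S$.

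By (F4), there is a maximal clique $K$ with $S\subsetneq K\subseteq S\cup C$. Let $C_i$ be the components, if any, of the subgraph induced by $C\setminus K$, and let $S_i=ne_G(C_i)\subseteq K$. Each $(S_i,C_i)$ is a smaller block, so induction gives a component $D_i\supseteq C_i$ of $H\setminus S_i$ with $ne_H(D_i)=S_i$.

Choose $a_i\in C_i$ adjacent to all of $S_i$. For $b\in K\setminus S_i$, adding $a_i-b$ is a move with separator $S_i$. It is not improving, so $b\notin D_i$. Hence $D_i$ is disjoint from $K$.

Any $a\in K\setminus S$ and $b\in K\setminus\{a\}$ are linked in $H$ by a path whose interior avoids $K$. If both lie in some $S_i$, we go through $D_i$. Otherwise $S_G(a,b)=K\setminus\{a,b\}$, and the path exists because removing $a-b$ is a move that is not improving.

It follows that $K\setminus S$ lies in one component $D$ of $H\setminus S$ and that $ne_H(D)=S$. Since $C$ is connected, each $S_i$ meets $K\setminus S$, so $D_i\subseteq D$. This completes the induction.

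Now let $u,v$ be non-adjacent in $G$, and let $S$ be a minimal set separating them. Their components $C_u,C_v$ in $G\setminus S$ form blocks with $S$. Choose $a\in C_u$ and $b\in C_v$ adjacent to all of $S$. Adding $a-b$ is a move with separator $S$ and is not improving. Thus $C_u$ and $C_v$ lie in different components of $H\setminus S$, and $u-v$ is not in $H$. This proves $H\subseteq G$.

Finally, suppose that $H\subseteq G'\subsetneq G$ with $G'$ chordal. By (F5), some removal from $G$ leaves a chordal graph containing $H$. By (F1), its separator separates the ends of the removed line in that graph, and hence in $H$. The removal is improving, a contradiction. ∎

In the remaining lemmas, $\mathcal C$ is a hereditary trap-free space containing all empty graphs.

**Lemma 6.** *Let $T_1,T_2$ be trees. Suppose that $\mathcal C$ contains the disjoint union of $T_1^{(3m)}$, $T_2^{(3m)}$ and a graph $B$, with at most one extra line between the first two parts. Then $\mathcal C$ contains the disjoint union of $T^{(m)}$ and $B$, where $T$ is obtained by joining some node $t_1$ of $T_1$ to some node $t_2$ of $T_2$. If the extra line is present, $t_i$ is equal or adjacent to the node of $T_i$ whose cell contains an end of that line.*

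PROOF. Let $V_i$ be the vertex set of $T_i^{(3m)}$, and call the lines between $V_1$ and $V_2$ cross lines. Let $Q_i$ denote the set of their ends in $V_i$. Consider the members of $\mathcal C$ obtained from the given graph by adding zero or more cross lines, subject to $|Q_1|,|Q_2|\le2m$. Choose one, $G$, with the most lines.

Each $Q_i$ is complete. Indeed, every cell has a vertex outside $Q_1\cup Q_2$. Two non-adjacent vertices of $Q_1$ would thus be linked both through $V_1\setminus Q_1$ and through $V_2$, contrary to (F2). The same holds for $Q_2$. Extend $Q_i$ to a complete set $K_i\subseteq V_i$ of size $2m$.

We claim that $K_1\cup K_2$ is complete. Suppose not. The neighborhoods in $K_2$ of the vertices of $K_1$ are nested, since there is no chordless cycle of length four. Among the vertices of $K_1$ that are not adjacent to all of $K_2$, choose $x$ with the largest such neighborhood. Let $y\in K_2$ be a non-neighbor of $x$, and put $S=S_G(x,y)$.

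Every cross line $u-v$, with $u\in K_1$, has an end in $S$. If $v$ is adjacent to $x$, then $v\in S$. Otherwise $u$ has a larger neighborhood in $K_2$ than $x$, so it is adjacent to all of $K_2$ and belongs to $S$.

Take as target the graph $G$ plus the line $x-y$. There is an improving move within $\mathcal C$. By (M1), it adds a line $x'-y'$, with some separator $S'$. By (M2), we may name its ends so that $x'$ is connected to $x$, and $y'$ to $y$, in $G\setminus S'$. Then $S'$ separates $x$ from $y$ in $G$, so $S\subseteq S'$. Hence $G\setminus S'$ has no cross line, which gives $x'\in V_1$ and $y'\in V_2$.

If $|Q_1|=2m$, then $x\in Q_1$ has a neighbor in $V_2$. This neighbor lies in $S\subseteq S'$ and is therefore adjacent to $x'$, so $x'\in Q_1$. Likewise, $y'\in Q_2$ if $|Q_2|=2m$. The new graph thus respects both size bounds, contradicting the choice of $G$. The claim follows.

The complete set $K_i$ meets at most two cells, so the cell of some node $t_i$ contains $m$ of its vertices. Keep these vertices, keep $m$ vertices outside $K_1\cup K_2$ in every other cell, and keep $B$. They induce the required graph. The last assertion holds because $K_i$ is complete and contains an end of the extra line. ∎

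**Lemma 7.** *For every cubic tree $T$ and all $L,m\ge1$, there is a subdivision $T'$ of $T$, with each edge replaced by a path of length at least $L$, such that $T'^{(m)}\in\mathcal C$.*

PROOF. Let $P_\ell$ be the path on $\ell$ nodes. We first show, by induction on $\ell$, that $\mathcal C$ contains the disjoint union of $k$ copies of $P_\ell^{(m)}$ for all $k$ and $m$.

For $\ell=1$, take this union of complete graphs as the target and start from the empty graph. Improving additions never join different components of the target. The run given by Proposition 1 therefore ends at the target itself.

For the inductive step, start with $2k$ copies of $P_\ell^{(3m)}$ and apply Lemma 6 to $k$ disjoint pairs in turn. Every node of $P_\ell$ is an end of a subpath with at least $(\ell+1)/2$ nodes. Each resulting tree thus contains $P_{\ell+1}$, and heredity completes the step. In particular, the lemma holds when $T$ is a single edge.

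We continue by induction on the size of $T$. A larger cubic tree is obtained from a smaller one, $T_0$, by subdividing an edge $e$ and attaching a leaf to the new node. By induction, $T_0$ has a subdivision $T_1$, with paths of length at least $6L+5$, such that $T_1^{(6m)}\in\mathcal C$. Number the nodes of the path replacing $e$ by $0,1,2,\dots$, and consider the subpaths
$$J_1=\{L+2,\dots,3L+1\},\qquad J_2=\{3L+4,\dots,5L+3\}.$$
Let $R$ contain $3m$ vertices from every cell, and let $W_i$ contain the other $3m$ vertices from each cell of $J_i$. Let $G\in\mathcal C$ be the graph induced by $R\cup W_1\cup W_2$. No vertex of $W_1$ is adjacent to, or shares a neighbor with, a vertex of $W_2$.

Define the target $H$ by keeping the lines of $G$ inside each of $R,W_1,W_2$ and adding one line between $W_1$ and $W_2$. Take a run within $\mathcal C$ from $G$ to a graph containing $H$. It includes an addition. Before the first addition, by (M1), the run only removes lines between $R$ and $W_1\cup W_2$.

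By (M2), the first addition joins $W_1$ to $W_2$. Its separator is empty, so by (F1) the sets $W_1$ and $W_2$ lie in different components just before it. Since $R$ is connected, some $W_i$ has lost all its lines to $R$. At an earlier time, it had exactly one.

At that time, $R\cup W_i$ induces $T_1^{(3m)}$ and a copy of $J_i^{(3m)}$ joined by one line. Apply Lemma 6. The resulting tree joins a node $t_1$ of $T_1$ to a node $t_2$ of the copy of $J_i$. The node $t_1$ is within distance two of $J_i$, and hence at distance at least $L$ from both ends of the path replacing $e$. In the copy of $J_i$, keep only a subpath of $L$ nodes starting at $t_2$. This gives the required subdivision of $T$. ∎

**Lemma 8.** *Let $G\in\mathcal C$, and let $W=\{w_1,\dots,w_k\}$ be complete in $G$, with $k\ge2$. Let $y_1,\dots,y_k$ be vertices outside $W$ such that $y_i$ is adjacent to $w_j$ exactly when $i\ne j$. Then $W$ can be merged over $\{y_1,\dots,y_k\}$.*

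PROOF. Let the target $H$ consist of the lines of $G\setminus W$, the lines inside $W$, and the $k$ lines $y_i-w_i$. Take a run within $\mathcal C$ from $G$ to a graph containing $H$, and stop it as soon as some line $y_i-w_i$ has been added. We show by induction that every graph $G'$ of the stopped run has the following properties:

1. $G'\setminus W=G\setminus W$, and $W$ is complete;
2. $y_i$ is adjacent to $w_j$ whenever $i\ne j$;
3. $ne_{G'}(W)\subseteq ne_G(W)$.

Consider a move from a graph $G'$ that has these properties and no line $y_i-w_i$.

A removal preserves property 3, and it preserves property 1 by (M1). It cannot remove $y_i-w_j$. Indeed, $w_i$ is not adjacent to $y_i$, so the path $y_i-w_i-w_j$ of $H$ would avoid the separator. Property 2 is thus preserved too.

Now suppose that the move adds $a-b$ with separator $S$. By (M2), a path from $a$ to $b$ in $H\setminus S$ uses a line whose ends are in different components of $G'\setminus S$. This line must be some $y_i-w_i$. Each $w_j$ with $j\ne i$ is adjacent in $G'$ to both its ends, and so belongs to $S$.

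The only neighbor of $w_i$ in $H\setminus S$ is therefore $y_i$. Hence $w_i$ is an end of the path, say $a=w_i$. The vertex $b$ is adjacent to all of $S$, and so it is already adjacent to some $w_j$. The addition preserves all three properties.

When the run stops, some $w_i$ is adjacent to all of $y_1,\dots,y_k$. Deleting the other vertices of $W$ gives the required member of $\mathcal C$. ∎

**Lemma 9.** *Let $G\in\mathcal C$, and let $Y=\{y_1,\dots,y_k\}$ be a set of $k\ge2$ pairwise non-adjacent vertices. Suppose that $Z$ is disjoint from $Y$ and contains $k!/2$ disjoint connected sets, each having all of $Y$ among its neighbors. Then $Z$ can be merged over $Y$.*

PROOF. Whenever we merge a subset of $Z$, we count the new vertex as a member of $Z$. This leaves the graph outside $Z$ unchanged and does not enlarge the neighborhood of $Z$. It is thus enough to produce a vertex of $Z$ adjacent to all of $Y$, and then delete the rest of $Z$. We use induction on $k$.

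For $k=2$, take a shortest path from $y_1$ to $y_2$ with interior in $Z$. It is chordless. If it has at least two interior vertices, apply Lemma 8 to the first two and their two outer neighbors on the path. This yields a shorter path with interior in $Z$. Repeating the step gives a vertex adjacent to both $y_1$ and $y_2$.

For $k\ge3$, split the connected sets into $k$ groups of $(k-1)!/2$. By induction, we can merge the union of the $i$th group over $Y\setminus\{y_i\}$, for $i=1,\dots,k$ in turn. Let $w_1,\dots,w_k$ be the resulting vertices. If some $w_i$ is adjacent to $y_i$, we are done.

Otherwise, for distinct indices $i,j,l$, consider the paths
$$w_i-y_l-w_j\qquad\text{and}\qquad w_i-y_j-w_l-y_i-w_j.$$
There is no line between their interiors, so $w_i$ and $w_j$ are adjacent by (F2). The set $\{w_1,\dots,w_k\}$ is therefore complete, and Lemma 8 merges it over $Y$. ∎
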